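# A short proof of global convergence for conjugate gradient methods related to the Polak-Ribière method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gilbert and Nocedal proved that a conjugate gradient method with non-negative parameters $\beta_k$ and with their Property $(*)$ satisfies $\liminf\|g_k\|=0$. They assume that the gradient is Lipschitz continuous, that the iterates lie in a bounded level set, and that the Zoutendijk and sufficient descent conditions hold. We give a short proof of this theorem under the same hypotheses. The usual analysis of blocks of consecutive iterations is replaced by a one-step inequality for a weighted length of the search direction.

**Key words:** conjugate gradient method, global convergence, Polak-Ribière method, potential function.

## 1. Introduction.

This paper gives a simple proof of the main convergence theorem of Gilbert and Nocedal (1990, Theorem 4.3). The theorem concerns the unconstrained problem

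$$\min_{x\in\mathbf R^n} f(x), \tag{1.1}$$

where $f$ is a continuous function whose gradient, denoted by $g$, satisfies the assumptions of §2. Starting from a point $x_1$, and writing $g_k=g(x_k)$, the methods in question compute

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.2}$$

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.3}$$

with a steplength $\alpha_k>0$ supplied by a line search. A standard choice of the scalar $\beta_k$ is that of Polak and Ribière (1969),

$$\beta_k^{\rm PR}=\langle g_k,g_k-g_{k-1}\rangle/\|g_{k-1}\|^2. \tag{1.4}$$

Powell (1984) found that (1.4) can fail on non-convex functions, even with exact line searches, and Powell (1985) proposed using $\max\{\beta_k^{\rm PR},0\}$ instead. Gilbert and Nocedal justified this proposal. Their theorem covers a whole class of methods, in which $\beta_k$ is non-negative and becomes small after a short step.

Their proof assumes that the gradients stay away from zero, and has three stages. The first shows that the changes in the normalized search direction are square summable. The second expands a bound on $\|d_k\|^2$ into products of the $\beta_j^2$, and cuts these products into blocks, to show that some blocks contain a majority of long steps. The third chooses a block so long and so late that the iterates must leave the level set.

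Dai, Han, Liu, Sun, Yin and Yuan (1999) extended the result to strong Wolfe line searches with ordinary descent in place of sufficient descent. Property $(*)$ is still used in current work, for instance on multiobjective problems by Kumar and Dagar (2026). The most economical form of the argument known to us is that of Hager and Zhang (2005), given for their own choice of $\beta_k$. They bound the total length of the steps in a block, and then control the products of the $\beta_j^2$ by the arithmetic-geometric mean inequality. This avoids counting long steps, but retains the square summability lemma, the expansion into products and the blocks.

Our proof needs none of these three devices. It compares two consecutive values of

$$V_k=\|d_k\|\exp\left(-c\,\frac{\langle x_k,d_k\rangle}{\|d_k\|}\right),$$

for a suitable constant $c$. If the method failed, $V_k$ would tend to infinity and yet be eventually non-increasing. The underlying geometric observation is due to Gilbert and Nocedal: long search directions turn slowly, and a nearly straight path in a bounded set is short. Our contribution is to express it through $V_k$, which we have not seen used before.

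The hypotheses are stated in §2, and the theorem is proved in §3. In §4 we examine what the proof uses and draw two further consequences from it.

## 2. Preliminaries.

The hypotheses in this section are those of Gilbert and Nocedal (1990). Like them, we suppose that $g_k\ne0$ for all $k$, since otherwise the method stops at a stationary point.

**Notation and definitions.** Gradients are taken with respect to a scalar product $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$. We call $d_k$ a *descent direction* when $\langle g_k,d_k\rangle<0$. For $d_k\neq 0$ we put

$$s_k:=x_{k+1}-x_k,\qquad u_k:=d_k/\|d_k\|,\qquad \cos\theta_k:=-\langle g_k,u_k\rangle/\|g_k\|.$$

Because the steplength is positive,

$$\langle s_k,u_k\rangle=\|s_k\|. \tag{2.1}$$

**Assumptions 2.1** (i) *The set $\mathcal L:=\{x:f(x)\le f(x_1)\}$ is bounded.* (ii) *There is a neighborhood of $\mathcal L$ on which $f$ is continuously differentiable and $g$ is Lipschitz continuous, with constant $L>0$.*

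A Lipschitz function is bounded on a bounded set, so there are constants $B$ and $\bar\gamma$ with

$$\|x\|\le B\quad\text{and}\quad\|g(x)\|\le\bar\gamma,\qquad\text{for all }x\in\mathcal L. \tag{2.2}$$

The theorem does not prescribe a line search. It asks that the iterates stay in $\mathcal L$, that the *Zoutendijk condition*

$$\sum_{k\ge1}\cos^2\theta_k\,\|g_k\|^2<\infty \tag{2.3}$$

hold, and that the *sufficient descent condition*

$$\langle g_k,d_k\rangle\le-\sigma_3\|g_k\|^2 \tag{2.4}$$

hold for some $0<\sigma_3\le1$ and all $k$. Note that (2.4) implies $d_k\ne0$. The requirement on the size of $\beta_k$ is the following.

**Property $(*)$.** *The method (1.2)-(1.3) has Property $(*)$ if, whenever $0<\gamma\le\|g_k\|\le\bar\gamma$ for all $k$, one can find $b>1$ and $\lambda>0$ such that, for all $k\ge2$,*

$$|\beta_k|\le b,\qquad\text{and}\qquad \|s_{k-1}\|\le\lambda\ \Longrightarrow\ |\beta_k|\le\frac1{2b}. \tag{2.5}$$

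## 3. Methods with non-negative $\beta_k$ and Property $(*)$.

Let us first explain the choice of $V_k$. When the search directions are long, an iteration multiplies their length by roughly $\beta_k$, and by Property $(*)$ this factor can be large only after a long step. Such a step also increases the bounded quantity $\langle x_k,u_k\rangle$ by roughly $\|s_{k-1}\|$. The exponential weight in $V_k$ makes the second effect outweigh the first.

**Theorem 3.1** (Gilbert and Nocedal) *Let Assumptions 2.1 hold, and let the method (1.2)-(1.3) be such that: (i) $\beta_k\ge0$ for all $k$; (ii) the iterates lie in $\mathcal L$ and satisfy (2.3) and (2.4); (iii) Property $(*)$ holds. Then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Suppose, to the contrary, that $\|g_k\|\ge\gamma>0$ for all $k$. By (2.4) we have $\cos\theta_k\|g_k\|\ge\sigma_3\gamma^2/\|d_k\|$, so (2.3) forces $\|d_k\|\to\infty$. Hence, by (2.2), $\epsilon_k:=\|g_k\|/\|d_k\|\to0$.

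For $k\ge2$ let $\delta_k:=\beta_k\|d_{k-1}\|/\|d_k\|\ge0$. Dividing (1.2) by $\|d_k\|$ gives $\|u_k-\delta_ku_{k-1}\|=\epsilon_k$. Since $u_k$ and $u_{k-1}$ are unit vectors, the triangle inequality yields

$$|1-\delta_k|\le\epsilon_k,\qquad \|u_k-u_{k-1}\|\le\epsilon_k+|1-\delta_k|\le2\epsilon_k. \tag{3.1}$$

From (2.1), (2.2) and (3.1),

$$\langle x_k,u_k\rangle-\langle x_{k-1},u_{k-1}\rangle=\|s_{k-1}\|+\langle x_k,u_k-u_{k-1}\rangle\ge\|s_{k-1}\|-2B\epsilon_k. \tag{3.2}$$

Take $b$ and $\lambda$ from (2.5), and define $c>0$ by $e^{c\lambda}=2b$. Then

$$\beta_k\le\tfrac12\,e^{c\|s_{k-1}\|}, \tag{3.3}$$

because $\beta_k\le\frac12$ if $\|s_{k-1}\|\le\lambda$, and $\beta_k\le b=\frac12e^{c\lambda}$ otherwise.

Now let $V_k:=\|d_k\|\,e^{-c\langle x_k,u_k\rangle}$. By (3.2) and (3.3),

$$\delta_kV_k=\beta_k\|d_{k-1}\|\,e^{-c\langle x_k,u_k\rangle}\le\beta_k\,e^{-c\|s_{k-1}\|}\,e^{2cB\epsilon_k}\,V_{k-1}\le\tfrac12\,e^{2cB\epsilon_k}\,V_{k-1}. \tag{3.4}$$

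As $\epsilon_k\to0$ and $\delta_k\to1$, we obtain $V_k\le V_{k-1}$ for all large $k$. This is impossible, since $V_k\ge e^{-cB}\|d_k\|\to\infty$. □

For completeness we recall how Powell's proposal is covered; this deduction is not new. Consider descent directions, and steplengths that satisfy the conditions of Wolfe (1969),

$$f(x_{k+1})\le f(x_k)+\sigma_1\alpha_k\langle g_k,d_k\rangle, \tag{3.5}$$

$$\langle g_{k+1},d_k\rangle\ge\sigma_2\langle g_k,d_k\rangle, \tag{3.6}$$

with $0<\sigma_1<\sigma_2<1$.

**Corollary 3.2** (Gilbert and Nocedal) *Let Assumptions 2.1 hold. If $\beta_k=\max\{\beta_k^{\rm PR},0\}$ in (1.2)-(1.3), and if (2.4), (3.5) and (3.6) hold for all $k$, then $\liminf\|g_k\|=0$.*

**Proof.** By (3.5) the iterates lie in the compact set $\mathcal L$, on which $f$ is bounded below. Let $p_k:=\cos\theta_k\|g_k\|>0$. Summing (3.5), and subtracting $\langle g_k,d_k\rangle$ from both sides of (3.6), we find

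$$\sum_{k\ge1}p_k\|s_k\|<\infty,\qquad (1-\sigma_2)\,p_k\le\|g_{k+1}-g_k\|. \tag{3.7}$$

Since $\|g_{k+1}-g_k\|\le L\|s_k\|$, this gives (2.3), as in Zoutendijk (1970). Next, if $0<\gamma\le\|g_k\|\le\bar\gamma$ for all $k$, then

$$0\le\beta_k\le\bar\gamma\,\|g_k-g_{k-1}\|/\gamma^2. \tag{3.8}$$

Thus (2.5) holds with $b=2\bar\gamma^2/\gamma^2$ and $\lambda=\gamma^2/(2bL\bar\gamma)$, and Theorem 3.1 applies. □

## 4. Discussion.

The bound $\|u_k-u_{k-1}\|\le2\epsilon_k$, derived in (3.1) by the standard estimate for normalized vectors, is inequality (4.9) of Gilbert and Nocedal (1990). The two proofs separate at that point. The three relations (3.2)-(3.4) replace the rest of their Lemma 4.1, all of their Lemma 4.2, and the block argument that proves their Theorem 4.3.

The role of each hypothesis is now easy to see. The sign of $\beta_k$ gives (3.1), and Property $(*)$ gives (3.3). The Zoutendijk and sufficient descent conditions serve only to show that $\|d_k\|\to\infty$, and no rate of growth is needed. What remains is a fact about the recurrence (1.2)-(1.3), in which the $g_k$ need not be gradients. It can be stated with an explicit constant.

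**Proposition 4.1** *Let vectors $x_k$, $g_k$ and $d_k\ne0$ satisfy (1.2)-(1.3), with $\alpha_k>0$, $\|x_k\|\le B$ and $\|g_k\|\le\bar\gamma$ for all $k$. Suppose that $0\le\beta_k\le\rho\,e^{c\|s_{k-1}\|}$ for all $k\ge2$, where $0<\rho<1$ and $c>0$. Then, for all $k$,*

$$\|d_k\|\le R\,e^{2cB},\qquad\text{where }R:=\frac{(1+2cB)\,\bar\gamma}{1-\rho}.$$

**Proof.** Define $\epsilon_k$, $\delta_k$ and $V_k$ as in §3. Relations (3.1) and (3.2) are unchanged, and (3.4) holds with $\rho$ in place of $\frac12$. Hence, for $k\ge2$,

$$(1-\epsilon_k)\,e^{-2cB\epsilon_k}\,V_k\le\rho\,V_{k-1}.$$

If $\|d_k\|>R$, then $(1+2cB)\epsilon_k\le1-\rho$, and so

$$(1-\epsilon_k)\,e^{-2cB\epsilon_k}\ge(1-\epsilon_k)(1-2cB\epsilon_k)\ge1-(1+2cB)\epsilon_k\ge\rho.$$

In this case $V_k\le V_{k-1}$. If instead $\|d_k\|\le R$, which is true for $k=1$, then $V_k\le Re^{cB}$. By induction $V_k\le Re^{cB}$ for all $k$, and we conclude by using $\|d_k\|\le e^{cB}V_k$. □

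In particular, Theorem 3.1 remains true if the number $1/(2b)$ in (2.5) is replaced by any constant $\rho\in(0,1)$. One takes $e^{c\lambda}=b/\rho$, and the proposition contradicts $\|d_k\|\to\infty$.

The proposition also lets us dispense with Lipschitz continuity for Wolfe line searches. We treat at the same time the *strong* Wolfe conditions, in which (3.6) is tightened to

$$|\langle g_{k+1},d_k\rangle|\le-\sigma_2\langle g_k,d_k\rangle. \tag{4.1}$$

**Corollary 4.2** *Suppose that $\mathcal L$ is compact and that $f$ is continuously differentiable in a neighborhood of $\mathcal L$. Let the method (1.2)-(1.3) have $\beta_k\ge0$ and Property $(*)$, and let it generate descent directions and steplengths satisfying (3.5)-(3.6). If either (a) condition (2.4) holds for all $k$, or (b) condition (4.1) holds for all $k$, then $\liminf\|g_k\|=0$. The choice $\beta_k=\max\{\beta_k^{\rm PR},0\}$ has Property $(*)$ in this setting.*

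**Proof.** The iterates lie in $\mathcal L$, where $g$ is bounded and uniformly continuous. The last assertion therefore follows from (3.8).

The derivation of (3.7) did not use Lipschitz continuity. If $p_k$ were bounded away from zero along a subsequence, the first relation in (3.7) would give $s_k\to0$ along it, and the second would then contradict uniform continuity. Thus $p_k\to0$.

Suppose now that $\|g_k\|\ge\gamma>0$ for all $k$. Property $(*)$ gives (3.3), so $\{d_k\}$ is bounded by Proposition 4.1. It follows that $\langle g_k,d_k\rangle=-p_k\|d_k\|\to0$. In case (a) this contradicts (2.4). In case (b), we have from (1.2), (2.5) and (4.1) that

$$\gamma^2\le\|g_k\|^2=-\langle g_k,d_k\rangle+\beta_k\langle g_k,d_{k-1}\rangle\le|\langle g_k,d_k\rangle|+b\,\sigma_2\,|\langle g_{k-1},d_{k-1}\rangle|\to0,$$

which is again a contradiction. □

For Lipschitz continuous gradients, case (b) is due to Dai et al. (1999), and the last display follows their way of using the strong Wolfe condition. For gradients that are merely continuous, Li, Ni and Zhang (2022) study a different modification of (1.4), in which a bound on $\|d_k\|/\|g_k\|$ is built into the formula for $\beta_k$. They aim at the stronger conclusion $g_k\to0$, which we do not claim here.
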